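# Sharp iteration counts for the perturbed Lanczos method under Weyl's law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos method without reorthogonalization is studied for compact operators, such as inverses of elliptic operators, when every step carries an error of size at most $\varepsilon=e^{-b}$. The eigenvalues are assumed to be simple and polynomially separated, and to decay like $n^{-s}$ with a power remainder. The components of the starting vector may decay at most polynomially. For $m$ between a multiple of $b$ and a power of $b$ set by the remainder, $(1+o(1))\,m\,\Phi(m/b)$ steps suffice to find the first $m$ eigenvalues. For independent random errors with sufficiently regular densities, this many steps are also necessary, with probability tending to one. The function $\Phi$ depends only on $s$, and its behaviour at zero and at infinity is obtained in closed form.

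**Key words.** Lanczos method, rounding errors, spurious eigenvalues, Weyl's law, logarithmic potentials.

**AMS subject classifications.** 65F15, 65G50, 65N25, 31A15.

## 1. Introduction

The smallest eigenvalues of a positive definite elliptic operator $L$ can be computed by applying the Lanczos method to $K=L^{-1}$, at the price of one boundary value problem per step. When the eigenvalues of $K$ decay like $n^{-s}$, Hanke [8] proved the superlinear error bound $O((q/k)^{2sk})$ after $k$ steps, and showed that it is sharp for $Lu=-u''$ apart from the value of $q$. That theory concerns exact arithmetic. In the multigrid experiment of [8], a spurious eigenvalue appears after seven steps and another after nine. Such copies of converged eigenvalues use up iterations, so it is natural to ask how many boundary value problems have to be solved to obtain $m$ different eigenvalues.

This paper answers the question asymptotically. Suppose that the eigenvalues satisfy $\lambda_n^{-1/s}=n+O(n^\vartheta)$ with $\vartheta<1$, and that their gaps and the components of the starting vector are bounded below by a power of $n$. Let the error in each step be at most $\varepsilon=e^{-b}$, where $m^{\vartheta'}\le b=O(m)$ for some $\vartheta'>\vartheta$. It will be shown that

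$$k=(1+o(1))\,m\,\Phi(m/b)\tag{1.1}$$

steps always suffice. Under the random error model of Section 5 they are also necessary, with probability tending to one. The function $\Phi$ is continuous and nondecreasing, with

$$\Phi(0+)=\int_0^1\frac{dt}{\sqrt{1-t^s}},\qquad \lim_{x\to\infty}\frac{\Phi(x)}{x^{s/2}}=\frac{\pi^{1+s/2}}{s\,\Gamma(1+s/2)}.\tag{1.2}$$

Under these assumptions random errors are therefore asymptotically as harmful as the worst ones. The cost per eigenvalue stays bounded only while $m$ is of the order of the number of correct digits. For the model problem of [8], the count changes from about $\pi m/2$ for small $m/b$ to

$$\frac{\pi^2m^2}{2\log(1/\varepsilon)}$$

for large $m/b$. The limiting distribution of the spurious eigenvalues is obtained as well.

In exact arithmetic, Kuijlaars [11] and Beckermann and Kuijlaars [2] described the converged Ritz values by a constrained equilibrium problem. The finite precision theory rests on the work of Paige [14, 15, 16], on Cullum and Willoughby [5], and on Greenbaum's theorem [6] that a perturbed run is an exact run for a spectrum blurred into small intervals. See Chen [3] and Knyazev [10] for recent treatments, and Chen and Trogdon [4] for a stable regime. Experiments suggest that the blurred model is realistic [7], and that the delay depends on the eigenvalue density and the precision [1]. Musco, Musco and Sidford [13] bounded from below the degree of polynomials that are small on certain blurred spectra. To my knowledge, none of these works determines the iteration count jointly in $m$ and $\varepsilon$.

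Section 2 fixes the setting, and Section 3 constructs $\Phi$. The upper and lower bounds are proved in Sections 4 and 5, and examples follow in Section 6. The upper bound covers every source of error that fits the local bound, including inexact solves and discretization. The lower bound is a theorem about random errors, and makes no assertion about a particular deterministic rounding rule.

## 2. The perturbed Lanczos process

Let $K$ be compact, selfadjoint and positive definite in a real Hilbert space, with orthonormal eigenbasis $\{x_n\}$ and decreasing eigenvalues $\{\lambda_n\}$. Let $y=\sum\eta_nx_n$ be a unit vector. After a scaling of $K$, it is assumed throughout that

$$\xi_n:=\lambda_n^{-1/s}=n+O(n^\vartheta),\qquad \lambda_n-\lambda_{n+1}\ge cn^{-\sigma},\qquad|\eta_n|\ge cn^{-\sigma},\tag{2.1}$$

where $s,c,\sigma>0$ and $0\le\vartheta<1$. Starting from $v_0=y$, $v_{-1}=0$ and $\beta_0=0$, the process is

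$$\begin{aligned}w_j&=Kv_j-\beta_jv_{j-1}+f_j,&\alpha_j&=\langle w_j,v_j\rangle+f_j',\\ \beta_{j+1}&=\|w_j-\alpha_jv_j\|+f_j'',&v_{j+1}&=(w_j-\alpha_jv_j)/\beta_{j+1}.\end{aligned}\tag{2.2}$$

The errors are always *admissible*, meaning that $\|f_j\|,|f_j'|,|f_j''|\le\varepsilon$; cf. [14].

Let $T_k$ be the $k\times k$ Jacobi matrix of these coefficients. Its eigenvalues, the Ritz values, are the zeros of $p_k$, where $p_0=1$ and

$$\beta_{j+1}p_{j+1}(z)=(z-\alpha_j)p_j(z)-\beta_jp_{j-1}(z).\tag{2.3}$$

Call $\lambda_n$ *found* at step $k$ if some Ritz value is closer to $\lambda_n$ than to any other eigenvalue. Let $k_m$ be the first step at which $\lambda_1,\dots,\lambda_m$ are all found. This weak requirement strengthens the lower bound. The upper bound will deliver a much higher accuracy.

All limits refer to $b=\log(1/\varepsilon)\to\infty$, and $\simeq$ means that the ratio tends to one. Fix $\vartheta'\in(\vartheta,1)$ and assume that

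$$m^{\vartheta'}\le b=O(m).\tag{2.4}$$

Put $c_s=s\,\Gamma(1+s/2)\,\pi^{-1-s/2}$. Only step numbers $k$ with

$$b=O(k),\qquad \ell:=(c_s\,k\,b^{s/2})^{1/(1+s/2)}=O(b^{1/\vartheta'})\tag{2.5}$$

will occur. Let $N$ be the integer part of a fixed power of $b$, so large that $N\ge k^{1+3/s}$ for all these $k$, and set

$$d=N^{-1}\min_{n\le N}(\lambda_n-\lambda_{n+1}),\qquad I_n=[\lambda_n-d,\lambda_n+d].$$

The letters $c,C$ denote positive constants, and $P$ denotes a fixed power of $b$. They may change from line to line, but do not depend on the errors or on indices up to $N$. Note that $d\ge1/P$ and $P\varepsilon^c\to0$.

**Lemma 2.1.** *For $1\le j\le N$,*

$$1/P\le\beta_j\le P,\qquad|\alpha_{j-1}|\le P,\qquad\big|\|v_j\|^2-1\big|+|\langle v_j,v_{j-1}\rangle|\le P\varepsilon.$$

*Proof.* Proceed by induction. By (2.1), some $\lambda_n$ with $n\le j+1$ has distance at least $1/P$ from the $j$ eigenvalues of $T_j$. For $u=(\langle v_i,x_n\rangle)_{i<j}$, the recursion gives

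$$|\eta_n|/P\le\|(\lambda_n-T_j)u\|\le\|w_{j-1}-\alpha_{j-1}v_{j-1}\|+\sqrt j\,\varepsilon.$$

Hence $\beta_j\ge1/P$ and $|\|v_j\|-1|\le\varepsilon/\beta_j\le P\varepsilon$. Both $|\alpha_j|$ and $\beta_{j+1}$ are then at most $(1+P\varepsilon)(\|K\|+\beta_j)+C\varepsilon$, which yields the upper bounds. Finally, $\beta_{j+1}\langle v_{j+1},v_j\rangle=\alpha_j(1-\|v_j\|^2)-f_j'$. ∎

The next lemma is a version of Greenbaum's theorem [6]. The construction uses Paige's matrix $S$ from [15]; for the model with $k+1$ copies of the matrix see Chen [3]. A proof is included to cover the present setting.

**Lemma 2.2.** *There is $\delta=P\varepsilon$ such that $p_0,\dots,p_k$ are orthonormal for a probability measure $\mu$ supported within distance $\delta$ of the spectrum of $K$. Moreover, $\mu(I_n)\ge\eta_n^2/2$ for $n\le N$.*

*Proof.* Write $\approx$ for equality up to $O(P\varepsilon)$. Let $V$ have the columns $v_j/\|v_j\|$, $0\le j\le k$. Let $T=T_{k+1}$, and let $\Pi$ embed $\mathbb R^k$ as the first coordinates of $\mathbb R^{k+1}$. Then $KV\Pi\approx VT\Pi$.

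Write $V^*V=I+\Omega+\Omega^T$ with $\Omega$ strictly upper triangular. The symmetry of $K$ gives $\Pi^T[T,\Omega+\Omega^T]\Pi\approx0$. The first superdiagonal of $\Omega$ is $O(P\varepsilon)$. Up to this order, the commutators $[T,\Omega]$ and $[T,\Omega^T]$ are therefore strictly upper and strictly lower triangular. Thus $[T,\Omega]\Pi\approx0$.

The strictly upper triangular matrix $S=I-(I+\Omega)^{-1}$ satisfies

$$I-S^TS=(I-S)^TV^*V(I-S),\qquad[T,S]=(I-S)[T,\Omega](I-S).$$

Consequently $\|S\|\le1$ and $[T,S^i]\Pi\approx0$ for $i\le k+1$. By telescoping, the block column $W=(V(I-S)S^i)_{i=0}^k$ is an isometry. Its first column is $(y,0,\dots,0)$.

Let $\widehat K=K\oplus\dots\oplus K$, $W_1=W\Pi$ and $Z=\widehat KW_1-WT\Pi$. Then $Z\approx0$, and $W_1^*Z$ is symmetric. The selfadjoint operator

$$\widetilde K=\widehat K-ZW_1^*-W_1Z^*+W_1(W_1^*Z)W_1^*$$

satisfies $\widetilde K\approx\widehat K$ and $\widetilde KW\Pi=WT\Pi$. Take for $\mu$ its spectral measure at the first column of $W$. The spectral projections of $\widetilde K$ and $\widehat K$ for $I_n$ differ by $O(\delta/d)$, which gives the last assertion. ∎

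## 3. A limit problem

In this section $t$ stands for the scaled index $n/b$, and $q(t)$ for the local number of Ritz values per eigenvalue. A *potential of mass $\kappa$* is a continuous function on $\mathbb C$ of the form

$$U(z)=\int_0^\infty\log|1-zt^s|\,q(t)\,dt,\qquad q\ge0,\quad q\in L^2(0,1),\quad\int_0^\infty q\,dt=\kappa.$$

It is subharmonic, and its Riesz measure is the image of $q\,dt$ under $t\mapsto t^{-s}$. One has $U(0)=0$ and, by the Cauchy–Schwarz inequality, $U(z)=\kappa\log|z|+O(1)$ at infinity.

When there are many copies of each eigenvalue, the relevant equation is $U(t^{-s})=q(t)$. This is a Robin problem in a sector, related to the sloping beach problem of water wave theory [17], and it can be solved by a Mellin transform.

**Lemma 3.1.** *There is a decreasing probability density $g$ whose potential $E$ satisfies $E(t^{-s})=g(t)$ for all $t>0$. Moreover,*

$$g(t)\simeq s\log(1/t)\quad(t\to0),\qquad g(t)\simeq c_s\,t^{-1-s/2}\quad(t\to\infty).\tag{3.1}$$

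*Proof.* Let $\zeta_0=1/2+s/4$. For $0<\operatorname{Re}\zeta<1+s/2$ define

$$\Lambda(\zeta)=\exp\int_0^\infty\frac{\cosh((\zeta-\zeta_0)\tau)-\cosh((1-\zeta_0)\tau)}{2\tau\sinh(\tau/2)\cosh(s\tau/4)}\,d\tau.$$

Then $\Lambda(1)=\Lambda(s/2)=1$. By the Lévy–Khintchine formula, $\Lambda(\zeta)=\mathbb E\,Y^{1-\zeta}$ for a positive random variable $Y$. For $0<\operatorname{Re}\zeta<s/2$,

$$\frac{\Lambda(\zeta+1)}{\Lambda(\zeta)}=\exp\int_0^\infty\frac{\sinh((\zeta-s/4)\tau)}{\tau\cosh(s\tau/4)}\,d\tau=\tan\frac{\pi\zeta}s.\tag{3.2}$$

Put $g(t)=\mathbb E[\pi Ye^{-\pi Yt}]$. This is a decreasing probability density, it is $O(t^{-1/4})$, and its Mellin transform is $\hat g(\zeta)=\pi^{1-\zeta}\Gamma(\zeta)\Lambda(\zeta)$.

The Mellin transform of $\log|1-t^{-s}|$ is $(\pi/\zeta)\cot(\pi\zeta/s)$. For $0<\operatorname{Re}\zeta<s/2$, Fubini's theorem and (3.2) show that $E(t^{-s})$ has the transform

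$$(\pi/\zeta)\cot(\pi\zeta/s)\,\hat g(\zeta+1)=\hat g(\zeta).$$

Hence $E(t^{-s})=g(t)$, which also gives the first part of (3.1).

By (3.2), $\hat g$ continues across $\operatorname{Re}\zeta=1+s/2$. Its only singularity on that line is a simple pole at $1+s/2$, with residue $-c_s\Lambda(s/2)=-c_s$. Since $\hat g$ decays exponentially in vertical directions, a shift of the inversion contour gives the second part of (3.1). In particular, the Riesz measure has a density of order $\lambda^{-1/2}$ at the origin, and $E$ is continuous. ∎

Two consequences of (3.1) will be used repeatedly. First, $g(t')/g(t)\to1$ uniformly as $t'/t\to1$. Second, let $\ell_\kappa=(c_s\kappa)^{1/(1+s/2)}$. As $\kappa\to\infty$, dominated convergence gives

$$\frac\kappa{\ell_\kappa}E(\ell_\kappa^{-s}z)\to U_\infty(z):=\int_0^\infty\log|1-zt^s|\,t^{-1-s/2}\,dt\tag{3.3}$$

for nonreal $z$, with locally uniform upper bounds in $\mathbb C$.

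Recall also the compactness theorem for subharmonic functions [9, Theorem 4.1.9]. A sequence that is locally uniformly bounded above either tends locally uniformly to $-\infty$, or has a subsequence that converges in $L^1_{\rm loc}$. Along such a subsequence the Riesz measures converge vaguely.

For a bounded number of copies, one has to respect that this number is an integer. Let $U_\kappa\ge0$ be a potential of mass $\kappa$ whose density satisfies

$$\lceil U_\kappa(t^{-s})\rceil\le q_\kappa(t)\le\lfloor U_\kappa(t^{-s})\rfloor+1\qquad\text{a.e.}\tag{3.4}$$

Its existence for every $\kappa>0$ is proved in Lemma 4.3, independently of Lemma 3.2 below.

Uniqueness follows from a comparison principle. Let $U,U'$ be potentials with densities $q,q'$ and masses $\kappa\le\kappa'$, and let $a\ge0$. *If $q\ge q'$ almost everywhere on the set where $U>U'+a$, then $U\le U'+a$.* Indeed, $(U-U'-a)^+$ is subharmonic and bounded, hence constant, and it vanishes at zero. The same principle gives

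$$\kappa E-1\le U_\kappa\le\kappa E.\tag{3.5}$$

**Lemma 3.2.** *The set of $t>0$ with $U_\kappa(t^{-s})>0$ is an interval $(0,X(\kappa))$, and $q_\kappa<1$ almost everywhere beyond it. The map $X$ is an increasing homeomorphism of $(0,\infty)$. The function*

$$\Phi(x):=X^{-1}(x)/x$$

*is continuous and nondecreasing, satisfies (1.2), and exceeds $\Phi(0+)$ for every $x>0$.*

*Proof.* For $a\ge1$, the comparison principle yields

$$U_\kappa(z)\le U_\kappa(a^sz),\qquad U_\kappa(z)\le U_{a\kappa}(z)\le a\,U_\kappa(a^sz).$$

By the first inequality, the set in question is an interval. Since $q_\kappa\ge1$ there, $X(\kappa)\le\kappa$. The other inequalities give $X(\kappa)\le X(a\kappa)\le aX(\kappa)$. Thus $X$ is continuous and $\kappa/X(\kappa)$ is nondecreasing.

Put $\rho=X(\kappa)^{-s}$, so that $U_\kappa=0$ on $[0,\rho]$. By reflection, $q_\kappa$ is real analytic on $(X(\kappa),\infty)$. There it is integrable and at most one, hence less than one almost everywhere. As the density is locally bounded,

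$$U_\kappa(\rho+\mathrm i\tau)=O(\tau\log(1/\tau)),\qquad\tau\downarrow0.\tag{3.6}$$

Suppose that $X(\kappa')=X(\kappa)$ for some $\kappa'>\kappa$. By (3.4), both densities equal one for $t^{-s}$ slightly larger than $\rho$. So $U_{\kappa'}-U_\kappa$ is positive and harmonic in a disc around $\rho$ slit along $[0,\rho]$. Hopf's lemma in the variable $\sqrt{z-\rho}$ bounds it below by $c\sqrt\tau$ at $\rho+\mathrm i\tau$. This contradicts (3.6), so $X$ is strictly increasing.

The Green function of the complement of $[0,\rho]$ is

$$\mathcal G(z,\lambda)=\log\left|\frac{\psi(z)+\psi(\lambda)}{\psi(z)-\psi(\lambda)}\right|,\qquad\psi(z)=\sqrt{1-\rho/z},\quad\rho<\lambda\le\infty,$$

and

$$U_\kappa(z)=\kappa\,\mathcal G(z,\infty)-\int_0^{X(\kappa)}\mathcal G(z,t^{-s})\,q_\kappa(t)\,dt.$$

Divide by $\mathcal G(z,\infty)$ and let $z=\rho+\mathrm i\tau\to\rho$. The quotient $\mathcal G(z,\lambda)/\mathcal G(z,\infty)$ tends to $1/\psi(\lambda)$ and is bounded by $C/\psi(\lambda)$. With (3.6) this gives

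$$\frac\kappa{X(\kappa)}=\int_0^1\frac{q_\kappa(X(\kappa)t)}{\sqrt{1-t^s}}\,dt.\tag{3.7}$$

Since $U_\kappa\le\kappa\mathcal G(\cdot,\infty)$, the numerator lies between $1$ and $1+\kappa\log(4t^{-s})$. It is at least two for small $t$. This proves the assertions about $\Phi(0+)$.

Finally, let $\kappa\to\infty$. By (3.1) and (3.5), $\liminf X(\kappa)/\ell_\kappa\ge1$. By (3.3) and (3.5), $q_\kappa(\ell_\kappa t)\,dt$ tends vaguely to $t^{-1-s/2}dt$. Since $q_\kappa\ge1$ on $(0,X(\kappa))$, it follows that $\limsup X(\kappa)/\ell_\kappa\le1$. Hence $X(\kappa)\simeq\ell_\kappa$, which is the second part of (1.2). ∎

## 4. A general upper bound

Polynomials will now be compared with these potentials at a point where their difference is extremal. Let $H\ge0$ be a difference of subharmonic functions with Riesz measures $\nu_+$ and $\nu_-$, and let $H(z_0)=0$. Put

$$J_\pm(R)=\int\log^+\frac R{|\lambda-z_0|}\,d\nu_\pm(\lambda).$$

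The Poisson–Jensen formula and Harnack's inequality give

$$J_-(R)\le J_+(R),\tag{4.1}$$

$$H(z)\le7J_+(2R)+\int_{|\lambda-z_0|<2R}\log\frac{4R}{|z-\lambda|}\,d\nu_-(\lambda),\qquad|z-z_0|\le\tfrac32R.\tag{4.2}$$

Fix $\vartheta<\vartheta_1<\vartheta_2<\vartheta'$. For $z_0=\xi_0^{-s}$ with $\sqrt b\le\xi_0\le N/2$, the radii used below are

$$R=s\,w\,\xi_0^{-s-1},\qquad\xi_0^{\vartheta_1}\le w\le\xi_0^{\vartheta_2}.\tag{4.3}$$

By (2.1), the disc of radius $\tau R$ around $z_0$ contains $(2+o(1))\tau w+O(\xi_0^\vartheta)$ eigenvalues, uniformly for $\tau\le4$. Hence a measure with mass one on each $I_n$ has $J(R)\ge(2+o(1))w$. Equality holds if these masses have the arcsine distribution, because each then contributes at most $C\log b$. Equality also holds for the image of $d\xi$ under $\xi\mapsto\xi^{-s}$.

For fixed $\gamma>-1$ let

$$G_\gamma(z)=(1+\gamma)k\,E\big((1+\gamma)^sb^sz\big)=\int_0^\infty\log|1-z\xi^s|\,h(\xi)\,d\xi,\qquad h(\xi)=\frac kb\,g\Big(\frac\xi{(1+\gamma)b}\Big).$$

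By Lemma 3.1,

$$G_\gamma(\xi^{-s})=(1+\gamma)\,b\,h(\xi),\qquad h(\xi)\le C\min\Big\{\frac kb\Big(\frac b\xi\Big)^{1/4},\Big(\frac\ell\xi\Big)^{1+s/2}\Big\}.\tag{4.4}$$

**Lemma 4.1.** *Let $p\neq0$ have degree at most $k$ and only real zeros, $a_n$ of which lie in $I_n$. Assume that*

$$|p(\lambda_n+\mathrm i\varepsilon)|\le P^{a_n+1},\qquad n\le N.\tag{4.5}$$

*Then the following hold uniformly in $\mathbb C$, for every fixed $\gamma>0$.*

(a) $\log|p|\le G_\gamma+o(b)$.

(b) *If $k/b\to\kappa<\infty$ and $U_\kappa$ solves (3.4), then $\log|p(z)|\le(1+\gamma)\,b\,U_\kappa\big((1+2\gamma)^sb^sz\big)+o(b)$.*

*Proof.* Let $G$ be the comparison function in (a) or (b), and let $h$ be its density in the variable $\xi$. The function $\log|p|-G$ is subharmonic off $[0,\infty)$ and tends to $-\infty$ at infinity. It therefore attains its maximum $\Delta$ at some $z_0=\xi_0^{-s}\ge0$. Put $H=\Delta+G-\log|p|$.

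*Case 1: $\xi_0<\sqrt b$.* Apply (4.1) in the variable $1/z$, with centre $\xi_0^s$ and radius $2b^{s/2}$. In this variable, the excess of the mass of $G$ over $\deg p$ is an atom of $\nu_-$ at zero. Thus $J_-\ge ck$. The first bound for $h$ in (4.4) holds for $\xi\le b$ also in part (b), by (3.4), and it gives $J_+=O(kb^{-3/8})$. So this case does not occur.

*Case 2: $\sqrt b\le\xi_0\le N/2$.* Take $w=\xi_0^{\vartheta_1}$ in (4.3), and let $h_0$ be the essential supremum of $h$ on $|\xi-\xi_0|\le5w$. By (4.1), some $I_n$ that meets the disc of radius $R$ has

$$a_n\le(1+o(1))h_0.$$

By (4.1) with radius $4R$, the disc of radius $2R$ contains at most $Ch_0w$ zeros. Evaluate (4.2) at $\lambda_n+\mathrm i\varepsilon$. Each zero in $I_n$ contributes at most $b$, and each other zero at most $C\log b$. Since $G(\lambda_n+\mathrm i\varepsilon)\ge G(\lambda_n)$, assumption (4.5) gives

$$\Delta\le a_nb-G(\lambda_n)+C(h_0w+1)\log b.\tag{4.6}$$

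In part (a), $G(\lambda_n)\simeq(1+\gamma)bh_0$. If $\xi_0\le\ell$, then $w\log b=o(b)$ by (2.5). If $\xi_0>\ell$, then $h_0w\log b\le C\ell^{\vartheta_1}\log b=o(b)$. In both situations $\Delta\le o(b)$.

*Case 3: $\xi_0>N/2$, including $z_0=0$.* In part (a), take $R=2(N/2)^{-s}$. Then $J_+(4R)\le C\ell^{1+s/2}N^{-s/2}\to0$. By (4.1), the disc of radius $2R$ contains no zero, and so $a_N=0$. Now (4.2) and (4.5) at $\lambda_N+\mathrm i\varepsilon$ give $\Delta\le C\log b$. This completes (a).

For (b), suppose that $\Delta\ge cb$ along a subsequence. Since $G\ge0$, part (a) forces $\xi_0=O(b)$. Case 2 applies, with $h_0=O(\log b)$. Let $u$ be the maximum of $U_\kappa((1+2\gamma)^sb^s\xi^{-s})$ on $|\xi-\xi_0|\le5w$. By (3.4),

$$h_0\le\frac{1+\gamma}{1+2\gamma}\,(\lfloor u\rfloor+1).$$

The integer $a_n$ is therefore at most $u$. Continuity of $U_\kappa$ and its behaviour at infinity give $u\le G(\lambda_n)/b+o(1)$. Then (4.6) yields $\Delta\le o(b)$, a contradiction. ∎

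The next step is to construct a polynomial of Fekete type for the blurred spectrum. Let $b_1=\log(1/\delta)=b-O(\log b)$. Choose nonnegative integers $a_1,\dots,a_N$ with sum $k-1$ that maximize

$$\sum_{n\ne n'}a_na_{n'}\log|\lambda_n-\lambda_{n'}|-b_1\sum_na_n(a_n-1).$$

Put

$$A_n=\sum_{n'\ne n}a_{n'}\log|\lambda_n-\lambda_{n'}|,\qquad A=\max_n(A_n-a_nb_1),\qquad F(z)=e^{-A}\prod_n(z-\lambda_n)^{a_n}.$$

Moving one unit from one index to another cannot increase the maximum. Consequently,

$$(a_n-1)b_1-C\le A_n-A\le a_nb_1,\tag{4.7}$$

where the left inequality is asserted for $a_n\ge1$. The right inequality gives $|F|\le2$ within distance $\delta$ of $\lambda_1,\dots,\lambda_N$. In particular, $F$ satisfies (4.5). For $|z|\le2\lambda_N$ one has $G_1(z)\le C\ell^{1+s/2}|z|^{1/2}=o(1)$. Lemma 4.1(a) thus shows that

$$|F|\le e^{o(b)}\quad\text{on the support of }\mu.\tag{4.8}$$

Let $\widetilde G$ arise from $\log|F|$ by spreading each zero $\lambda_n$ over $I_n$ with the arcsine distribution. Then

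$$\widetilde G=A_n-A+a_n\log(d/2)+O(1)\ \text{ on }I_n,\qquad\widetilde G=\log|F|+O(1)\ \text{ for }|\operatorname{Im}z|\ge\lambda_N.\tag{4.9}$$

By (4.7) and the minimum principle, $\widetilde G\ge-C\log b$ everywhere.

**Lemma 4.2.** *For fixed $0<\gamma<1$ and large $b$, one has $\widetilde G\ge G_{-\gamma}-b$ in $\mathbb C$.*

*Proof.* Write $G=G_{-\gamma}$, with density $h$. The difference $\widetilde G-G$ tends to $+\infty$ at infinity, and it is superharmonic off the intervals $I_n$ with $a_n\ge1$. It attains its minimum $\Delta$ at a point $z_0=\xi_0^{-s}$ of one of them. Put $H=\widetilde G-G-\Delta$. By (4.7) and (4.9),

$$\widetilde G\ge(1-o(1))\,a_nb-b\quad\text{on }I_n,\text{ if }a_n\ge1.\tag{4.10}$$

If $h(\xi_0)\le1$, this already gives $\Delta\ge-b$. Otherwise $\xi_0=O(\ell)$, by (4.4).

Suppose first that $\xi_0<\sqrt b$. Jensen's inequality in the variable $1/z$, used as in Case 1 above, gives $ck\le\sqrt b\,\log b\,\max_n a_n$. By (4.10), $\widetilde G\ge kb^{1/3}$ on some $I_n$. On $[0,2\lambda_1]$, both the oscillation of $\widetilde G$ and the function $G$ are $O(k\log b)$. Hence $\Delta>0$.

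Now let $\xi_0\ge\sqrt b$. The range (4.3) contains at least $c\log b$ successive doublings of $R$, and the $\nu_+$-masses of these discs lie between $1$ and $k$. One can therefore choose $R$ so that doubling it multiplies the mass by at most $C$. Among the $I_n$ that meet the disc of radius $R$, choose one with maximal $a_n$. Then (4.1) gives $h(\xi_n)\le(1+o(1))a_n$, and (4.2) gives

$$H(\lambda_n)\le Ca_nw\log b=o(a_nb).$$

By (4.4) and (4.10), $\Delta=\widetilde G(\lambda_n)-G(\lambda_n)-H(\lambda_n)\ge-b$. ∎

**Lemma 4.3.** *Problem (3.4) has a solution for every $\kappa>0$. If $k/b\to\kappa$, then $b^{-1}\widetilde G(b^{-s}z)\to U_\kappa(z)$ locally uniformly in $\mathbb C\setminus\{0\}$.*

*Proof.* Let $k/b\to\kappa$. The functions $b^{-1}\log|F(b^{-s}z)|$ are locally uniformly bounded above by Lemma 4.1(a). At each nonreal point they are at least $-o(1)$. Along a subsequence they converge to a subharmonic function $U$ with $0\le U\le\kappa E$. In particular, $U$ is continuous at zero, and its Riesz measure has no atom there.

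Lemma 4.1(a) at the point $\lambda_n+d$, together with (4.7), gives $a_n\le C(1+g(\xi_n/(2b)))$. Hence no mass escapes to infinity, and the limit measure has a density $q(t)\le C(1+g(t/2))$. The difference between $U$ and the potential of $q$ is harmonic, grows at most logarithmically, and vanishes at zero. So $U$ is that potential, and its mass is $\kappa$.

On compact subsets of $\mathbb C\setminus\{0\}$, the scaled zeros within distance $\tau$ of $z$ contribute $O(\tau\log(1/\tau)+b^{\vartheta-1}\log b)$ to the smoothed logarithmic potential. This upgrades the convergence of $b^{-1}\widetilde G(b^{-s}z)$ to locally uniform convergence.

By (4.7) and (4.9), $a_n-1-o(1)\le U(b^s\lambda_n)\le a_n+o(1)$, uniformly for $n/b$ in compact subsets of $(0,\infty)$. Since the $a_n$ are integers, (3.4) holds at the Lebesgue points of $q$. Uniqueness gives convergence of the whole sequence. ∎

**Theorem 4.4.** *Assume (2.1) and (2.4), fix $\gamma>0$, and let $k=\lceil(1+\gamma)\,m\,\Phi(m/b)\rceil$. There is $c>0$ such that, for small $\varepsilon$ and all admissible errors, each of $\lambda_1,\dots,\lambda_m$ is within $\varepsilon^c$ of an eigenvalue of $T_k$. In particular,*

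$$k_m\le(1+o(1))\,m\,\Phi(m/b).$$

*Proof.* By (1.2), $\ell=O(m)$, so (2.5) holds. It suffices to treat sequences with $m/b\to x\in(0,\infty]$. The first claim is that

$$\widetilde G(\lambda_n)\ge cb,\qquad n\le m.\tag{4.11}$$

If $x=\infty$, then $(k/b)\,g(\xi_m/b)\to1+\gamma$. As $g$ decreases, (4.11) follows from Lemma 4.2 with a sufficiently small parameter. If $x<\infty$, then $k/b\to\kappa$ with $X(\kappa)>x$. Since $g(0+)=\infty$, Lemma 4.2 covers $n\le\tau b$ for a small fixed $\tau$. Lemma 4.3 covers the remaining indices.

Fix $n\le m$. By (4.7), (4.9) and (4.11), $a_n\ge1$. Let $F_n=F/(z-\lambda_n)^{a_n}$. Within distance $\delta$ of $\lambda_n$ one has $|F_n|\simeq e^{A_n-A}$. On the rest of the support of $\mu$, (4.8) gives $|F_n|\le e^{o(b)}d^{-a_n}$.

The Gaussian rule for $\mu$ has positive weights, has the Ritz values $\theta$ as nodes, and is exact up to degree $2k-1$. With $\mu(I_n)\ge1/P$, it follows that

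$$\min_\theta|\theta-\lambda_n|^2\le\frac{\int(z-\lambda_n)^2F_n^2\,d\mu}{\int F_n^2\,d\mu}\le\delta^2+\exp\big(o(b)-2\widetilde G(\lambda_n)\big).$$

Now (4.11) gives the assertion. ∎

Admissible errors remain admissible when $\varepsilon$ is increased. The theorem therefore also gives $k_m\le(\Phi(0+)+o(1))\,m$ when $m\to\infty$ and $m=o(b)$.

## 5. A matching lower bound for random errors

Admissible errors are called *random* if the triples $(f_j,f_j',f_j'')$ are independent for different $j$ and satisfy the following condition for all $j$ and $n$. Given the component of $f_j$ orthogonal to $x_n$, the vector $e=(\langle f_j,x_n\rangle,f_j',f_j'')$ has a density $\varphi$ on $\mathbb R^3$, and

$$\mathbb E\sup_{|e'-e|\le\tau\varepsilon}\Big(1-\frac{\varphi(e')}{\varphi(e)}\Big)\le Cn^\sigma\tau,\qquad0<\tau\le1.\tag{5.1}$$

For example, if $\sigma\ge1$, all components may be independent, with $f_j',f_j''$ uniform on $[-\varepsilon,\varepsilon]$ and $\langle f_j,x_n\rangle$ uniform on $[-\varepsilon/(2n),\varepsilon/(2n)]$.

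The aim is to prove (4.5) for $p_k$. The reason it holds is that random errors keep the amplitude of each eigencomponent from falling much below $\sqrt\varepsilon$.

Fix $n\le N$ and put $u_j=\langle v_j,x_n\rangle$. For a scalar sequence $\phi$ write $\hat\phi_j=(\phi_j,\beta_j\phi_{j-1})^T$, and let $r_j=|\hat u_j|$. Recursion (2.3) becomes

$$\hat\phi_{j+1}=M_j(z)\hat\phi_j,\qquad M_j(z)=\begin{pmatrix}(z-\alpha_j)/\beta_{j+1}&-1/\beta_{j+1}\\\beta_{j+1}&0\end{pmatrix},\qquad\det M_j=1.$$

The sequence $u$ satisfies it at $z=\lambda_n$ up to $O(P\varepsilon)$. In particular, $r_{j\pm1}\le P(r_j+\varepsilon)$. Also $r_j\le P$ and $r_0,r_1\ge1/P$.

Let $\phi$ be an exact solution with $|z-\lambda_n|\le\varepsilon$. Its Wronskian $D_j=\det(\hat u_j,\hat\phi_j)$ obeys

$$|D_{j+1}-D_j|=\big|\phi_j\big((\lambda_n-z)u_j+\langle f_j,x_n\rangle\big)\big|\le3\varepsilon|\phi_j|.\tag{5.2}$$

Split $\hat\phi_j$ into $c_j\hat u_j$ and an orthogonal part, which has length $|D_j|/r_j$. Applying $M_j(z)$ gives

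$$|c_{j+1}-c_j|\le P\varepsilon|c_j|/r_{j+1}+P|D_j|/(r_jr_{j+1}).$$

If $\underline r=\min_{i\le i'\le j}r_{i'}\ge\varepsilon^{2/3}$, the discrete Gronwall inequality yields

$$|\hat\phi_j|\le Pr_j\Big(\frac{|\hat\phi_i|}{r_i}+\underline r^{-2}\max_{i\le i'\le j}|D_{i'}|\Big).\tag{5.3}$$

The first lemma is deterministic. It is a maximum principle on intervals where $r_j$ is small. Its proof uses a conserved quadratic form of the kind familiar from the discrete Neumann system, cf. [12].

**Lemma 5.1.** *There is $r_*=1/P$, smaller than $r_0$ and $r_1$, with the following property. If $r_j\le r_*$ for $i_1\le j\le i_2\le N$, and a real sequence $\phi$ satisfies $|\hat\phi_{j+1}-M_j(\lambda_n)\hat\phi_j|\le\tau$ for $i_1\le j<i_2$, then*

$$\max_{i_1\le j\le i_2}|\hat\phi_j|\le P\big(|\hat\phi_{i_1}|+|\hat\phi_{i_2}|+\tau\big).$$

*Proof.* Extend the inner product bilinearly. For $|z-\lambda_n|=d$, define symmetric $2\times2$ matrices $Q_j(z)$ by

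$$\hat\chi_j^TQ_j\hat\chi_j=\langle\omega_j,(z-K)^{-1}\omega_j\rangle-\beta_j\chi_j\chi_{j-1},\qquad\omega_j=\chi_j\beta_jv_{j-1}-\beta_j\chi_{j-1}v_j,$$

where the two entries of $\hat\chi_j$ are regarded as independent variables. If $\hat\chi_{j+1}=M_j\hat\chi_j$, then $\omega_{j+1}-\omega_j=\chi_j((z-K)v_j-f_j)$. Up to $O(P\varepsilon|\hat\chi_j|^2)$, the first term of the form thus increases by $\chi_j\langle\omega_{j+1}+\omega_j,v_j\rangle$. By Lemma 2.1, this equals $\beta_{j+1}\chi_{j+1}\chi_j-\beta_j\chi_j\chi_{j-1}$ to the same accuracy. Since $\det Q_0=-1/4$, it follows that

$$M_j^TQ_{j+1}M_j=Q_j+O(P\varepsilon),\qquad\det Q_j=-\tfrac14+O(P\varepsilon).$$

Let $Q_j'$ be obtained by deleting the $n$th term from the eigenexpansion of the resolvent. For $i_1\le j\le i_2$ this changes $Q_j$ by $O(Pr_*^2)$ on the circle, and $Q_j'$ is analytic and $O(P)$ in the disc. Put

$$\mathcal J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B_j=2\mathcal JQ_j',$$

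and write $\approx$ for equality up to $O(P(\varepsilon+r_*^2))$, with $P$ independent of $r_*$. Then $B_j^2\approx I$ and $B_{j+1}M_j\approx M_jB_j$ on the circle. By Cauchy's formula, these relations and their $z$-derivatives also hold at $z=\lambda_n$, where all matrices are real.

Denote the derivative by a dot, and let $\mathcal N=M_j^{-1}\dot M_j$. Differentiating the second relation and multiplying by $B_j$ gives

$$M_j^{-1}\dot B_{j+1}B_{j+1}M_j\approx\dot B_jB_j+\mathcal N-B_j\mathcal NB_j.$$

Here $\mathcal J^T\mathcal N=\operatorname{diag}(1,0)$, $\mathcal J^TM_j^{-1}=M_j^T\mathcal J^T$ and $\mathcal J^TB_j=-B_j^T\mathcal J^T$. So the matrices $Y_j=\mathcal J^T\dot B_jB_j=O(P)$ satisfy

$$M_j^TY_{j+1}M_j-Y_j\approx\operatorname{diag}(1,0)+B_j^T\operatorname{diag}(1,0)B_j.$$

The last matrix is positive semidefinite. Evaluate at $\hat\phi_j$ and sum over $j$. With $\bar\phi=\max|\hat\phi_j|$, the result is

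$$\sum_{i_1\le j<i_2}\phi_j^2\le P\big(|\hat\phi_{i_1}|^2+|\hat\phi_{i_2}|^2+\tau\bar\phi+\tau^2+(\varepsilon+r_*^2)\bar\phi^2\big).$$

The same bound holds for $\bar\phi^2$, with a larger $P$. If $r_*$ is a sufficiently small power of $b$, the last term can be absorbed, and the assertion follows. ∎

**Lemma 5.2.** *For random errors, with probability tending to one, $r_j^2\ge\varepsilon/P$ for all $j,n\le N$.*

*Proof.* By a union bound, it suffices to prove for fixed $j,n$ that

$$\mathbb P(r_j\le\tau^2\sqrt\varepsilon)\le P\tau,\qquad0<\tau\le1.\tag{5.4}$$

Call a run *regular* if the suprema in (5.1), summed over the steps $i<j$, add up to at most $1/2$. By Markov's inequality, irregular runs have probability at most $P\tau$.

*Conditioning.* Condition on the components of $f_0,\dots,f_{j-1}$ orthogonal to $x_n$. The change of variables

$$(\langle f_i,x_n\rangle,f_i',f_i'')_{i<j}\mapsto(\langle f_i,x_n\rangle,\alpha_i,\beta_{i+1})_{i<j}$$

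is triangular with unit diagonal, so it preserves Lebesgue measure. Condition also on these $\alpha_i$ and $\beta_{i+1}$. All other components of the Lanczos vectors are now fixed, and $u=(u_1,\dots,u_j)$ is an invertible affine function of $(\langle f_i,x_n\rangle)_{i<j}$.

The conditional density of $u$ is therefore proportional to $\Psi(u)=\prod_{i<j}\varphi_i(e_i(u))$. The first entry of $e_i(u)$ is the residual of $u$ in (2.3) at $\lambda_n$. The other two are

$$f_i'=\alpha_i(1-\|v_i\|^2)-\beta_{i+1}\langle v_i,v_{i+1}\rangle,\qquad f_i''=\beta_{i+1}(1-\|v_{i+1}\|).\tag{5.5}$$

Let $\mathcal B$ be the set of those $u$ that give an admissible regular run with $r_j\le\tau^2\sqrt\varepsilon$. If $\mathcal B$ is not empty, fix one of its elements, and let $r_i$ refer to that element.

*A direction in which $\Psi$ varies slowly.* The claim is that there is a real sequence $\phi$ with $\phi_0=0$, with residuals $O(P\varepsilon)$ in (2.3) at $\lambda_n$, and with

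$$|\hat\phi_j|=\sqrt\varepsilon,\qquad|\hat\phi_i|\le\frac{P\varepsilon}{\max(r_i,\sqrt\varepsilon)}\quad(i\le j).\tag{5.6}$$

Let $[i_0,j]$ be the longest interval ending at $j$ on which $r_i\le r_*$. Then $i_0\ge2$ and $r_{i_0}\ge1/P$. On this interval, let $\hat\phi_i$ be an exact solution with $\hat\phi_{i_0}\perp\hat u_{i_0}$ and $|\hat\phi_j|=\sqrt\varepsilon$. Set $\phi_i=0$ for $i<i_0-1$.

Now $|D_j|\le\varepsilon$ and $|D_{i_0}|\ge|\hat\phi_{i_0}|/P$. By Lemma 5.1 and (5.2), $D_i$ varies by at most $P\varepsilon(|\hat\phi_{i_0}|+\sqrt\varepsilon)$ on $[i_0,j]$. It follows that

$$|\hat\phi_{i_0}|\le P\varepsilon,\qquad|D_i|\le P\varepsilon,\qquad|\hat\phi_i|\le P\sqrt\varepsilon\qquad(i_0\le i\le j).$$

This bounds the residuals. It also proves (5.6) for $i\le i_0$, and whenever $r_i\le P\sqrt\varepsilon$. For the remaining $i$, Lemma 5.1 applied to $u$ on $[i',j]$ gives $r_{i'}\ge r_i/P$ for $i_0\le i'\le i$. Then (5.3) yields $|\hat\phi_i|\le P\varepsilon/r_i$, which proves the claim.

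*Translation.* By Lemma 2.1, the squares $u_i^2$ of any two elements of $\mathcal B$ differ by $O(P\varepsilon)$. Hence (5.5) and (5.6) give

$$|e_i(u+t\phi)-e_i(u)|\le Pt\varepsilon,\qquad u\in\mathcal B,\quad0\le t\le1.$$

By regularity, $\Psi(u+t\phi)\ge\Psi(u)/2$ for $u\in\mathcal B$ and $0\le t\le\tau/P$. The translates $\mathcal B+t\phi$ with $t=0,3\tau^2,6\tau^2,\dots$ are disjoint, as their values of $\hat u_j$ show. At least $1/(3P\tau)$ of them have $t\le\tau/P$. So the conditional probability of $\mathcal B$ is at most $6P\tau$, and (5.4) follows. ∎

**Lemma 5.3.** *On the event of Lemma 5.2, $p_k$ satisfies (4.5) for every $k\le N$.*

*Proof.* Let $\phi_j=p_j(\lambda_n+\mathrm i\varepsilon)$ and $S_j=\max_{i\le j}|\phi_i|$, with $S_{-1}=1$. Since $D_0=0$, (5.2) gives $|D_j|\le P\varepsilon S_{j-1}$. By (5.3) and Lemma 5.2, there is a fixed power $P_1$ of $b$ such that

$$|\hat\phi_j|\le P_1r_jS_{j-1}.\tag{5.7}$$

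Thus $S_j$ can increase only at indices with $r_j>1/P_1$.

Call $[i,i']\subset[0,k]$ a *visit* if it is a maximal interval on which $r_j\ge\varepsilon^{1/4}$, and if it contains an index with $r_j>1/P_1$. On a visit, (5.3) and (5.7) give $S_{i'}\le P(S_{i-1}+\sqrt\varepsilon\,S_{i'})$, and so $S_{i'}\le PS_{i-1}$. It remains to show that there are at most $a_n+1$ visits.

For each visit with $i'<k$, restrict $u$ to $[i,i']$ and extend it by zero to a vector in $\mathbb R^k$. This vector has norm at least $1/P$. Its image under $T_k-\lambda_n$ is $O(P\varepsilon^{1/4})$, because $u$ is of that size on both sides of each cut. Different visits give vectors with disjoint supports. Hence $T_k$ has at least as many eigenvalues within $P\varepsilon^{1/4}$ of $\lambda_n$ as there are such visits, and these eigenvalues lie in $I_n$. ∎

**Theorem 5.4.** *Assume (2.1), and let the errors be random.*

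(a) *Under (2.4),*

$$\frac{k_m}{m\,\Phi(m/b)}\to1\quad\text{in probability}.$$

*If in addition $m/b\to\infty$, this reads*

$$k_m\simeq\frac{\pi m}{s\,\Gamma(1+s/2)}\Big(\frac{\pi m}{\log(1/\varepsilon)}\Big)^{s/2}.$$

(b) *Let $k$ satisfy (2.5), and fix $x>0$. The proportion of eigenvalues of $T_k$ above $(xb)^{-s}$ tends in probability to $\kappa^{-1}\int_0^xq_\kappa\,dt$ if $k/b\to\kappa<\infty$, and to $\int_0^xg\,dt$ if $k/b\to\infty$.*

*Proof.* Work on the event of Lemma 5.2, which does not depend on $k$. There, Lemmas 4.1 and 5.3 bound $\log|p_k|$ from above.

For a lower bound, let $z$ be nonreal and $\mathbf p=(p_j(z))_{j<k}$. By (2.3), $\|(z-T_k)\mathbf p\|=\beta_k|p_k(z)|$. Expanding $F$ in $p_0,\dots,p_{k-1}$ and using (4.8) gives

$$|F(z)|\le\|F\|_{L^2(\mu)}\|\mathbf p\|\le e^{o(b)}\frac{|p_k(z)|}{|\operatorname{Im}z|}.$$

By (4.9), Lemmas 4.2 and 4.3 now bound $\log|p_k|$ from below. Let $\gamma\to0$ in these upper and lower bounds. For nonreal $z$ one obtains

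$$\begin{aligned}b^{-1}\log|p_k(b^{-s}z)|&\to U_\kappa(z)&&\text{if }k/b\to\kappa<\infty,\\ k^{-1}\log|p_k(b^{-s}z)|&\to E(z)&&\text{if }k/b\to\infty,\\ \ell^{-1}\log|p_k(\ell^{-s}z)|&\to U_\infty(z)&&\text{if }k/b\to\infty.\end{aligned}\tag{5.8}$$

The last line uses (3.3) and $b=o(\ell)$. The upper bounds are locally uniform, so the scaled zero counting measures converge vaguely. All Ritz values are at least $-\delta$, by Lemma 2.2. The first two lines therefore prove (b).

For (a), the upper bound is Theorem 4.4, and $k_m\ge m$ by definition. Fix $\gamma>0$ and consider any sequence of step numbers with

$$m\le k\le(1-\gamma)\,m\,\Phi(m/b).$$

Pass to a subsequence along which $k/b$, $m/b$ and $\ell/m$ have limits, finite or infinite. It suffices to find an interval $[\lambda_m,\lambda_{m'}]$, $m'<m$, that contains at least $cm$ fewer Ritz values than eigenvalues. Indeed, every found eigenvalue in its interior requires its own Ritz value in the interval.

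If $k/b\to\kappa<\infty$, then $m/b\to x>X(\kappa)$. By Lemma 3.2, $q_\kappa<1$ almost everywhere on $(X(\kappa),x)$. The first line of (5.8) gives the deficit, with $m'=\lceil X(\kappa)b\rceil$.

If $k/b\to\infty$, then $m/b\to\infty$, and (1.2) shows that $\ell/m\to a<1$. Fix $a'\in(a,1)$ and let $m'=\lceil a'm\rceil$. By the last line of (5.8), the number of Ritz values in $[\lambda_m,\lambda_{m'}]$ is

$$m\int_{a'}^1(a/t)^{1+s/2}\,dt+o(m).$$

For $a=0$ this holds because $[0,\ell^{-s}]$ contains only $O(\ell)$ Ritz values. The integral is less than $1-a'$, which gives the deficit. ∎

Each gap in the support of $\mu$ contains at most one Ritz value. When $k/b\to\infty$, all but $O(b)$ of the Ritz values counted in (b) are therefore within $\delta$ of an eigenvalue. Almost all steps are then spent on copies of eigenvalues whose index is of order $b$, and $g$ describes how the copies are distributed.

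## 6. Examples

The model problem of [8] is $Lu=-u''$ on $(0,1)$ with Dirichlet conditions, and a starting function proportional to $t$. For $K=\pi^2L^{-1}$ one has $\lambda_n=n^{-2}$, and $|\eta_n|$ is a multiple of $1/n$. So (2.1) holds with $s=2$ and $\vartheta=0$, and $m$ may be as large as any fixed power of $b$. In this case $\Lambda(\zeta)=1/\sin(\pi\zeta/2)$, and the spurious eigenvalues have the profile

$$g(t)=2\int_0^\infty\frac{\tau\,e^{-\pi t\tau}}{1+\tau^2}\,d\tau.$$

Next, consider the Dirichlet Laplacian on a box in $\mathbb R^D$. Let the inverse squares of the side lengths be algebraic and linearly independent over $\mathbb Q$, and let $y$ be proportional to the product of the coordinates, measured from a corner. Counting lattice points gives the first condition of (2.1), with $s=2/D$ and $\vartheta=1-1/D$. Liouville's inequality gives the separation of the eigenvalues. The coefficients of $y$ are products of the one-dimensional ones, which gives the third condition.

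Table 6.1 evaluates (1.2) for these operators. Its entries are asymptotic values, not measurements.

**Table 6.1.** *Number of steps for $m$ eigenvalues under random errors, with $b=\log(1/\varepsilon)$ and $m$ in the range (2.4).*

| $D$ | $s$ | small $m/b$ | large $m/b$ |
|---|---|---|---|
| 1 | $2$ | $\pi m/2$ | $\frac{\pi^2}2\,m^2/b$ |
| 2 | $1$ | $2m$ | $2\pi\,m^{3/2}/b^{1/2}$ |
| 3 | $2/3$ | $3\pi m/4$ | $\frac{3\pi^{4/3}}{2\Gamma(4/3)}\,m^{4/3}/b^{1/3}$ |

For large $m/b$, doubling the number of correct digits halves the number of boundary value problems in one dimension. It divides this number by $\sqrt2$ in two dimensions, and by $2^{1/3}$ in three.
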